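# Contract Scheduling with Multiple Distributional Advice: Hardness above Robustness 4

Claude

*Autonomous unpublished manuscript*

## Abstract

Contract scheduling turns a fixed-budget algorithm into an interruptible one. Angelopoulos, Bienkowski, Dürr and Simon showed that schedules of optimal robustness 4 can efficiently exploit either a predicted distribution of the interruption time or a set of predicted times. We study advice that combines the two, namely a set of $k$ distributions, and show that efficient optimization stops at robustness 4, unless P = NP.

At robustness 4, the worst-case consistency is exactly $4(2^{1-1/k}-1+(\ln 2)/k)$, and the best schedule for finitely supported advice can be found in polynomial time. Now fix any rational $r>4$ and any $\epsilon>0$, and let $k$ be part of the input. Then it is NP-hard to distinguish advice for which some $r$-robust schedule has consistency below $4\ln 2$ from advice for which every schedule has consistency at least $4-\epsilon$. Consistency 4 requires no advice at all.

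More generally, we show that the best polynomial-time guarantee is, up to an arbitrarily small error, the worst-case gap between deterministic and randomized $r$-robust schedules. We have no closed form for this gap, but we locate to within 4% the value of the optimum at which the guarantee reaches 4.

## 1 Introduction

A planner or a diagnostic system often does not know when its answer will be needed. If it is built from a *contract* algorithm, whose running time must be fixed in advance, it can be made interruptible by running that algorithm repeatedly with growing budgets [Russell and Zilberstein, 1991]. The sequence $X$ of budgets is a *schedule*. Let $\ell(X,t)$ be the length of the contract whose result is available at time $t$. The *acceleration ratio* of $X$ is $\sup_t t/\ell(X,t)$. Its least possible value is 4, which is attained by doubling.

### 1.1 Contract scheduling with predictions

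A schedule that receives advice is judged by its *consistency*, which is its performance when the advice is correct, and by its *robustness*, which is its acceleration ratio. Angelopoulos and Kamali [2023] found the optimal tradeoff for one predicted time. Angelopoulos et al. [2024] introduced two richer models and solved both at robustness 4. The optimal worst-case consistency is $4\ln 2$ for a predicted distribution, and $2^{2-1/k}$ for $k$ predicted times. Both bounds come with efficient algorithms.

Two extensions suggest themselves. Each of the $k$ experts could report a distribution, and the designer could accept robustness slightly above 4 in return for better consistency. We show that the first extension is tractable, and that the two together are not.

### 1.2 Contribution

The advice is a set $M$ of $k$ distributions, and consistency is measured against the worst of them. Computational statements concern finitely supported distributions written in binary, with $k$ part of the input.

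In Section 3, we settle robustness 4. The tight consistency is $4(2^{1-1/k}-1+(\ln 2)/k)$, and an optimal schedule is computable in polynomial time.

Section 4 contains the main lower bound. Fix a rational $r>4$, and define
$$C(r)=\min\left\{\frac{\beta^2\ln\beta}{(\beta-1)^2}\;:\;\beta>1,\ \frac{\beta^2}{\beta-1}\le r\right\}.$$
We have $C(r)<4\ln 2\approx2.773$, and $C(r)\approx2.455$ for $r\ge4.92$. For every $c>C(r)$ and $\epsilon>0$, it is NP-hard to find a schedule of consistency below $4-\epsilon$, even under the promise that some $r$-robust schedule has consistency below $c$. This holds even if the output need not be robust.

In Section 5, we give a matching algorithm. Let $G_r(c)$ be the worst optimal consistency over all advice for which a *random* $r$-robust schedule has consistency below $c$. Under the promise $c$, beating $G_r(c)$ by a constant is NP-hard, whereas $G_r(c+\epsilon)+\epsilon$ is achievable in polynomial time. We also prove that
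$$G_r(c)<4\quad\text{whenever}\quad c<\frac{2}{3\ln2}\,C(r)\approx0.962\,C(r).$$
Thus the constant $C(r)$ in the lower bound cannot be reduced by 4%, unless P = NP. As $r\downarrow4$, the two ends of the remaining window tend to $8/3$ and $4\ln2$.

### 1.3 Other related work

The closest work above robustness 4 is by Angelopoulos and Simon [2025]. For online bidding with one distribution, they compute Pareto-optimal strategies in time exponential in the support size, and approximate them by geometric quantization. We know of no earlier constant-factor inapproximability result for contract scheduling or bidding with advice.

The ratio $\beta^2\ln\beta/(\beta-1)^2$ of a randomly shifted geometric schedule is due to Angelopoulos [2015]. Zaakour et al. [2026] proved that its unconstrained minimum is the optimal randomized ratio. Basiak et al. [2026] studied randomized bidding in which every realization must be robust. The last estimate in our Lemma 13 is in the spirit of these two lower bounds.

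Our reduction starts from a theorem of Guruswami and Lee [2018]. Hardness of hypergraph balancing has been used before for scheduling over scenarios [Feuerstein et al., 2014] and for derandomizing multi-distribution learning [Larsen et al., 2024]. Matching a relaxation gap by both a reduction and an algorithm follows Raghavendra [2008] and Raghavendra and Steurer [2009]. Our rounding is oblivious in the sense of Feige et al. [2016]. Solving a recurrence by minimizing an energy, as in Lemma 14, is a classical method; see Aubry and Le Daeron [1983].

## 2 Preliminaries

As in [Angelopoulos et al., 2024], schedules are bi-infinite. A schedule has positive lengths $(x_i)_{i\in\mathbb Z}$ with $x_i\to\infty$, and finite completion times $S_i=\sum_{j\le i}x_j$. We set $\ell(X,t)=x_i$ for $S_i\le t<S_{i+1}$.

We do not require the lengths to increase. This is harmless, because we can *prune* a schedule by deleting each contract that is not longer than all earlier ones. The result has increasing lengths, and $\ell$ decreases nowhere. An algorithm outputs the contracts that span the advice, continued geometrically on both sides.

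For a finite set $M$ of distributions on $(0,\infty)$ with finite means, the consistency of $X$ is
$$c(X,M)=\max_{\mu\in M}\frac{\mathbb E_{z\sim\mu}[z]}{\mathbb E_{z\sim\mu}[\ell(X,z)]}.$$
The two earlier models are the cases in which $|M|=1$ and in which $M$ consists of point masses. We call $M$ an *instance* if its distributions have finite support and rational data.

Define the *efficiency* $\varphi_X(t)=\ell(X,t)/t\in(0,1]$. We represent each $\mu$ by its size-biased version $\nu(dt)=t\,\mu(dt)/\mathbb E_\mu[z]$. On instances, this conversion and its inverse take polynomial time. Writing $\langle\nu,\varphi\rangle=\int\varphi\,d\nu$, we have
$$\frac1{c(X,M)}=\operatorname{val}(X,M):=\min_{\nu\in M}\langle\nu,\varphi_X\rangle. \tag{1}$$

A *mixture* is a finitely supported distribution over $r$-robust schedules. Its efficiency is $\mathbb E[\varphi_X]$, and its consistency is defined by (1). Let $\operatorname{opt}_r(M)$ and $\operatorname{mix}_r(M)$ be the infimum consistency of $r$-robust schedules and of mixtures, respectively. Then $1\le\operatorname{mix}_r(M)\le\operatorname{opt}_r(M)\le4$. Whenever the following set is nonempty, define
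$$G_r(c)=\sup\{\operatorname{opt}_r(M):M\text{ is an instance with }\operatorname{mix}_r(M)<c\}.$$

The *ratios* of a schedule are $q_i=S_i/S_{i-1}$. The schedule is $r$-robust if and only if $S_{i+1}\le rx_i$ for all $i$, that is,
$$q_{i+1}\le f(q_i),\qquad\text{where } f(q)=r(1-1/q). \tag{2}$$
We call a list of ratios *admissible* if it satisfies (2). The function $f$ is increasing and concave. Its fixed points $a\le2\le b$ satisfy $a+b=ab=r$, and $f(q)\ge q$ holds exactly on $[a,b]$. This interval is also the range of $\beta$ in the definition of $C(r)$.

The first fact below is standard; compare [Angelopoulos and Simon, 2025, Lemma 6]. The second lets us discretize time without violating robustness.

**Proposition 1 (Appendix).** *Every bi-infinite admissible sequence of numbers greater than 1 lies in $[a,b]$.*

**Proposition 2 (Appendix).** *Fix a rational $r>4$. Given $R\ge2$ and $\eta\in(0,1/2)$, one can compute an integer $1/h=O(\eta^{-1}\log R)$ with the following property. For every $r$-robust $X$, there is an $r$-robust $Y$ whose completion times are integer powers of $1+h$, whose ratios lie in $(a,b)$, and which satisfies $\varphi_Y\ge(1-\eta)\varphi_X$ on $[1,R]$.*

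## 3 Optimal robustness

By Proposition 1, the 4-robust schedules are the doubling schedules $D_\theta$, with completion times $2^{i+\theta}$, for $\theta\in\mathbb R/\mathbb Z$. With $\{\cdot\}$ denoting the fractional part,
$$\varphi_{D_\theta}(t)=2^{-1-\{\log_2t-\theta\}}. \tag{3}$$
Define $c_k=4(2^{1-1/k}-1+(\ln2)/k)$.

**Theorem 3.** *For any $k$ distributions, some 4-robust schedule has consistency at most $c_k$. For an instance, an optimal 4-robust schedule can be found in polynomial time.*

*Proof.* Let $v=1/c_k$. Fix $\nu\in M$, and let $F(\theta)=\langle\nu,\varphi_{D_\theta}\rangle$. By (3), $F$ is upper semicontinuous, has mean $1/(4\ln2)$, and satisfies $F(\theta)\le2^uF(\theta-u)$ for $u\ge0$. Let $\alpha$ be the measure of the closed set $U=\{F\ge v\}$. We claim that $\alpha>1-1/k$.

We may assume that $U$ is not the whole circle. If $\theta\in U$ lies at distance $u$ from the left end of its component, then $F(\theta)\le v2^u$, since points outside $U$ approach that end. Let $\alpha_j$ be the lengths of the nontrivial components. As $F<v$ on a nonempty open set,
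$$\frac1{4\ln2}<v\Big(1+\sum_j\int_0^{\alpha_j}(2^u-1)\,du\Big)\le v\Big(1+\int_0^\alpha(2^u-1)\,du\Big).$$
Hence $c_k<4(2^\alpha-1+(1-\alpha)\ln2)$. The right side increases with $\alpha$ and equals $c_k$ at $\alpha=1-1/k$. This proves the claim, so the $k$ sets $U$ have a common point.

For the algorithm, stretch a doubling schedule until one of its completion times is an atom of the advice. This lowers the efficiency at no atom. It therefore suffices to compare one schedule per atom. ∎

**Theorem 4.** *There are $k$ distributions for which every 4-robust schedule has consistency at least $c_k$.*

*Proof.* Again let $v=1/c_k$. Under $\nu$, let $\log_2t$ have an atom of mass $4v(2^{1-1/k}-1)$ at 0, and density $4v\ln2$ on $(0,1/k]$. The total mass is 1. For $\theta\in(0,1/k]$, equation (3) gives
$$\langle\nu,\varphi_{D_\theta}\rangle=v2^\theta(2^{1-1/k}-1)+v(2^\theta-1)+2v(1-2^{\theta-1/k})=v.$$
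Take the copies of $\nu$ scaled by $2^{j/k}$, for $0\le j<k$. The corresponding arcs cover the circle. ∎

For $k=1$ we recover $4\ln2$. For $k=2$ the bound is about 3.04, compared with about 2.83 for two predicted times.

## 4 Lower bounds above robustness 4

From now on, $r>4$ is a fixed rational. At robustness 4, one contract determines the whole schedule. Any extra robustness lets a schedule make independent choices in distant time windows.

**Lemma 5.** *Let $R\ge2$, and let $\mathcal Y$ be a finite family of $r$-robust schedules with ratios in $(a,b)$. There is an integer $B$ such that, for all $n$ and all $Y_1,\dots,Y_n\in\mathcal Y$, some $r$-robust $X$ satisfies*
$$\varphi_X(B^ut)=\varphi_{Y_u}(t)\qquad\text{for all }t\in[1,R]\text{ and }1\le u\le n.$$

*Proof.* From each member of $\mathcal Y$, keep a block $S_{-1},S_0,\dots,S_N$ with $S_0\le1$ and $S_N>R$. The block determines the efficiency on $[1,R]$. We must connect the block of $Y_u$, scaled by $B^u$, to the next scaled block. Let $q$ be the last ratio of the former, and $q'$ the first ratio of the latter.

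The iterates of $f$ from any point of $(a,b)$ increase to $b$. Choose $m,m'$ with $f^m(q)\ge2$ and $f^{m'+1}(2)\ge q'$. Since $f(2)=r/2$, the list
$$q,\ f(q),\dots,f^m(q),\quad p_1,\dots,p_j,\quad 2,\ f(2),\dots,f^{m'}(2),\ q'$$
is admissible for all $p_1,\dots,p_j\in[2,r/2]$.

The products $p_1\cdots p_j$ fill the interval $[2^j,(r/2)^j]$. Because $r>4$, these intervals cover a half-line. So the product of the ratios strictly between $q$ and $q'$ can be any sufficiently large number. The product we need is $B$ times a constant that depends only on the two blocks. Hence one large $B$ works for all pairs. Finally, repeat the very first ratio backwards and the very last ratio forwards. ∎

We will use the windows as the vertices of a hypergraph.

**Theorem 6 ([Guruswami and Lee, 2018]).** *For all integers $Q,d,K\ge2$, it is NP-hard to distinguish the following cases for a $Qd$-uniform hypergraph.*

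- *Yes: there is a $Q$-coloring in which every edge has at least $d-1$ vertices of each color.*
- *No: every $K$-coloring has a monochromatic edge.*

In the Yes case, a deterministic schedule will imitate a mixture by running its different members in different windows. In the No case, every schedule will fail against the same distribution in all windows of some edge.

**Theorem 7.** *For all constants $c$ and $s<G_r(c)$, it is NP-hard to distinguish instances with $\operatorname{opt}_r(M)<c$ from instances with $\operatorname{opt}_r(M)>s$. This holds even if the number of atoms per distribution is bounded by a constant depending on $r,c,s$.*

*Proof.* Fix an instance $M_0$ with $\operatorname{mix}_r(M_0)<c$ and $\operatorname{opt}_r(M_0)>s$. Scale it so that its atoms lie in some $[1,R]$.

Take a mixture of value greater than $1/c$. Apply Proposition 2 to its members, and approximate its probabilities by rationals. This gives $r$-robust schedules $Y_1,\dots,Y_Q$, with $Q\ge2$ and repetitions allowed, whose ratios lie in $(a,b)$ and for which
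$$v:=\min_{\nu\in M_0}\frac1Q\sum_{j=1}^Q\langle\nu,\varphi_{Y_j}\rangle>\frac1c.$$
Choose $d$ with $(1-1/d)v>1/c$. Let $K=\max\{2,|M_0|\}$, and take $B$ from Lemma 5. All of these are constants.

Let $H$ be a $Qd$-uniform hypergraph on $\{1,\dots,n\}$. Write $\nu^u$ for the image of $\nu$ under $t\mapsto B^ut$. The instance $M$ consists of the size-biased distributions
$$\nu_e=\frac1{Qd}\sum_{u\in e}\nu^u,\qquad \nu\in M_0,\quad e\text{ an edge of }H.$$
Each has a constant number of atoms, of $O(n)$ bits each, so the construction takes polynomial time.

*Yes case.* Let $\chi$ be the coloring. By Lemma 5, some $r$-robust $X$ follows $Y_{\chi(u)}$ in window $u$, for every $u$. For every $\nu_e$,
$$\langle\nu_e,\varphi_X\rangle=\frac1{Qd}\sum_{u\in e}\langle\nu,\varphi_{Y_{\chi(u)}}\rangle\ge\frac{d-1}{d}\,v>\frac1c.$$

*No case.* Let $X$ be any schedule, and let $X_u$ be $X$ scaled by $B^{-u}$. Color vertex $u$ with a distribution $\nu\in M_0$ that minimizes $\langle\nu,\varphi_{X_u}\rangle$. Some edge $e$ is monochromatic, say of color $\nu$. Then
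$$\operatorname{val}(X,M)\le\langle\nu_e,\varphi_X\rangle=\frac1{Qd}\sum_{u\in e}\operatorname{val}(X_u,M_0). \tag{4}$$
Scaling preserves robustness, so $\operatorname{opt}_r(M)\ge\operatorname{opt}_r(M_0)>s$. ∎

An explicit gap follows from finite versions of two known bounds [Russell and Zilberstein, 1991; Angelopoulos, 2015].

**Proposition 8 (Appendix).** *Every instance satisfies $\operatorname{mix}_r(M)\le C(r)<4\ln2$. For every $\epsilon>0$, there is an instance $M_0$ such that $c(X,M_0)\ge4-\epsilon$ for every schedule $X$.*

**Corollary 9.** *Fix $c>C(r)$, for example $c=4\ln2$, and fix $\epsilon>0$. It is NP-hard to distinguish instances on which some $r$-robust schedule has consistency below $c$ from instances on which every schedule, of any robustness, has consistency at least $4-\epsilon$.*

*Proof.* Run the reduction with $M_0$ from Proposition 8. Inequality (4) holds for all schedules. ∎

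## 5 Matching upper bounds

We now show that Theorem 7 is tight, up to an arbitrarily small change in $c$ and $s$. The algorithm computes a nearly optimal mixture, and then a deterministic schedule that tracks the mixture at every atom. It does not need to know $G_r$.

**Theorem 10.** *Given an instance $M$ and a rational $\epsilon\in(0,1)$, one can compute an $r$-robust schedule of consistency at most $G_r(\operatorname{opt}_r(M)+\epsilon)+\epsilon$, in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Scale the set $T$ of atoms into an interval $[1,R]$. Let $\eta=\epsilon/100$, and take $h$ from Proposition 2.

*A graph of schedules.* The vertices are the pairs $(S,q)$ of powers of $1+h$ with $S\in[1/r,rR]$ and $q\in[a,b]$. There is an arc from $(S,q)$ to $(Sq',q')$ if $q'\le f(q)$, $S\le R$ and $Sq'>1$. This arc gives efficiency $S(1-1/q)/t$ to each atom $t\in[S,Sq')$. The graph is acyclic and has polynomial encoding size.

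By a *path* we mean one that leads from a vertex with $S\le1$ to a vertex with $S>R$. It covers each atom with exactly one arc. Repeating its first and last ratios extends it to an $r$-robust schedule. Conversely, each schedule $Y$ of Proposition 2 gives a path. Hence, for every instance $M'$ supported on $T$,
$$\text{some path has value at least }1/\operatorname{opt}_r(M')-\eta\text{ on }M'. \tag{5}$$

*The algorithm.* Mixtures of paths correspond to unit flows, and their efficiencies are linear in the flow. By linear programming, find such a mixture of maximum value $v$ on $M$. Let $\bar\varphi$ be its efficiency, and let $w=v-\eta$.

For each multiple $\lambda$ of $\eta$ in $[0,1/\eta]$, find a path $Y$ that maximizes
$$\min_{t\in T}\big[\varphi_Y(t)-\lambda(\bar\varphi(t)-w)\big]. \tag{6}$$
This is a bottleneck path problem. Return the path with the largest value $\sigma$ of (6) over all these $\lambda$.

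*Analysis.* Every $\nu\in M$ has $\langle\nu,\bar\varphi\rangle\ge w$, so the output has value at least $\sigma$. It remains to bound $\sigma$.

Let $\mathcal P$ be the polytope of all distributions $\nu$ on $T$ with $\langle\nu,\bar\varphi\rangle\ge w$. Its vertices form an instance $M^*$ with $\operatorname{mix}_r(M^*)\le1/w$. By (5), we have $w\ge1/\operatorname{opt}_r(M)-2\eta\ge1/5$. Thus
$$1/w\le\operatorname{opt}_r(M)+40\eta<\operatorname{opt}_r(M)+\epsilon.$$
It follows that $\operatorname{opt}_r(M^*)\le G:=G_r(\operatorname{opt}_r(M)+\epsilon)$.

By (5) again, some path $X$ has $\langle\nu,\varphi_X\rangle\ge1/G-\eta$ for all $\nu\in\mathcal P$. Linear programming duality gives $\lambda\ge0$ such that
$$\varphi_X(t)-\lambda(\bar\varphi(t)-w)\ge1/G-\eta\qquad\text{for all }t\in T.$$
Some atom has $\bar\varphi(t)\ge v=w+\eta$, so $\lambda\le1/\eta$. Rounding $\lambda$ down to a multiple of $\eta$ changes the left side by at most $\eta$. Therefore $\sigma\ge1/G-2\eta$, and $1/\sigma\le G+40\eta$. ∎

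**Corollary 11.** *Let $\rho_r=\sup_M\operatorname{opt}_r(M)/\operatorname{mix}_r(M)$, over all instances. For every $\epsilon>0$, the best $r$-robust schedule can be approximated within a factor $\rho_r+\epsilon$ in polynomial time, and approximating it within $\rho_r-\epsilon$ is NP-hard. Moreover, $\rho_r\ge4/C(r)>1/\ln2$.*

*Proof.* By definition, $\rho_r=\sup_cG_r(c)/c$. Apply Theorems 7 and 10 and Proposition 8. ∎

The constant-factor hardness comes from combining the two kinds of advice. By (5), a longest path gives an approximation scheme for one distribution, and a bottleneck path gives one for a set of times.

### 5.1 When the advice can be exploited

Theorem 10 does not by itself say when $G_r(c)<4$. We now show that the constant $C(r)$ in Corollary 9 is nearly optimal.

**Theorem 12.** *For every $c<\frac{2}{3\ln2}C(r)$, there is $\delta>0$ such that every instance with $\operatorname{mix}_r(M)<c$ has $\operatorname{opt}_r(M)\le4-\delta$.*

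Apply this with a slightly larger $c$, and then use Theorem 10. We obtain a polynomial-time algorithm that beats 4 by a constant on all instances with $\operatorname{opt}_r(M)<c$.

The proof perturbs the doubling schedule. The perturbed schedule gains where a given mixture is efficient, and may lose where it is not. The first lemma bounds the efficiency of a mixture along a doubling sequence. Let $\kappa=3\ln2/(2C(r))<1$.

**Lemma 13.** *Consider a mixture of schedules with increasing lengths. Let $L(t)=\mathbb E[\ell(X,t)]$ and $I(t)=\int_0^tL$. There is a constant $A$, depending only on $r$, such that for all $t>0$ and $N\ge1$,*
$$\sum_{i=1}^N\frac{2I(2^it)}{(2^it)^2}\le\kappa N+A.$$

*Proof.* By linearity, it suffices to treat one schedule. With $\Delta_j=x_j-x_{j-1}>0$, we have $I(u)=\sum_j\Delta_j(u-S_j)^+$.

The indices with $S_j\le t$ contribute at most 2 in total, since their $\Delta_j$ sum to at most $t$. Those with $S_j>2^Nt$ contribute nothing. Let $m,\dots,n$ be the remaining indices, if there are any.

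For such an index $j$, let $\theta S_j$ be the first point $2^it$ that is at least $S_j$. The contribution of $j$ is at most
$$\frac{\Delta_j}{S_j}\sum_{i\ge0}\frac{2(2^i\theta-1)}{4^i\theta^2}=\frac{\Delta_j}{S_j}\Big(\frac4\theta-\frac8{3\theta^2}\Big)\le\frac32\cdot\frac{\Delta_j}{S_j}.$$

Put $y_j=x_j/S_j=1-1/q_j$. Then $\Delta_j/S_j=y_j-y_{j-1}+y_{j-1}y_j$. By Proposition 1 and the definition of $C(r)$, we have $y_j^2\le(\ln q_j)/C(r)$. Using $2y_{j-1}y_j\le y_{j-1}^2+y_j^2$, we get
$$\sum_{j=m}^n\frac{\Delta_j}{S_j}\le2+\sum_{j=m}^ny_j^2\le2+\frac{N\ln2+\ln b}{C(r)}.$$
Multiplying by $3/2$ proves the lemma. ∎

Doubling solves the recurrence $S_i-S_{i-1}=S_{i+1}/4$. The next lemma shows that nearly doubling solutions survive a small perturbation whose integral is negative on average.

**Lemma 14.** *Let $N\ge1$, $\gamma\in(0,1/2]$ and $\lambda=\min\{1/(48N^3),\gamma^2/120\}$. Let $g$ be continuous on $[0,\infty)$ with $|g(t)|\le3t$, and let $W(t)=\int_0^tg$. Suppose that*
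$$\sum_{i=0}^{N-1}\frac{W(2^it)}{(2^it)^2}\le-1\qquad\text{for all }t>0. \tag{7}$$
*Then for every $R\ge2$, there are positive numbers $S_{p-1},S_p,\dots,S_n$ with $S_p\le1$, $S_n>R$ and consecutive ratios in $[2-\gamma,2+\gamma]$, such that*
$$S_i-S_{i-1}=S_{i+1}/4+\lambda g(S_i)\qquad\text{for }p\le i<n. \tag{8}$$

*Proof.* Let $W_i(z)=4^{-i}W(2^i|z|)$. This function is even and continuously differentiable, and $|W_i'(z)|\le3|z|$. For a real sequence with $z_0=0$, define
$$\mathcal E_j(z)=\sum_{i=0}^{j-1}\Big[\tfrac14(z_{i+1}-z_i)^2-\lambda W_i(z_i)\Big].$$

*A lower bound on the energy.* We claim that
$$\mathcal E_j(z)\ge\tfrac18\sum_{i=0}^{j-1}(z_{i+1}-z_i)^2. \tag{9}$$
Pad the sequence with zeros on the left, and split the sum into blocks of $N$ terms. Consider a block that starts at index $l$. Let $D$ be its sum of squared differences, let $u=|z_l|$, and let $\xi=\sqrt{ND}$.

Within the block, $|z_i-z_l|\le\xi$, so $W_i(z_i)\le W_i(z_l)+3\xi(u+\xi)$. By (7), the values $W_i(z_l)$ sum to at most $-u^2$ over the block. Hence
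$$\sum_iW_i(z_i)\le-u^2+3N\xi u+3N\xi^2\le\big(\tfrac94N^2+3N\big)\xi^2\le6N^3D.$$
Since $\lambda\le1/(48N^3)$, this proves (9).

*A positive solution.* Let $J=\lceil50/\gamma^2\rceil$, and let $m>2J$ be large. Minimize $\mathcal E_m$ subject to $z_0=0$ and $2^mz_m=2R\cdot5^J$. A minimizer exists by (9). Taking absolute values does not increase the energy, so we may assume that $z\ge0$. The partial derivatives vanish at this minimizer, which says that $S_i=2^iz_i$ satisfies the recurrence in (8) for $0<i<m$.

Suppose that $z_j=0$ for some $0<j<m$. Replacing $z_0,\dots,z_j$ by zeros makes $\mathcal E_j$ zero and changes no other term. By (9) and minimality, these entries are already zero. The recurrence then gives $z_m=0$, a contradiction. Thus $S_1,\dots,S_m$ are positive.

*The ratios.* By the recurrence, $q_i=S_i/S_{i-1}\le4+12\lambda\le5$ for $2\le i\le m$. For $2\le i<m$, it also gives
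$$q_{i+1}\le4(1-1/q_i)+12\lambda=q_i-\frac{(q_i-2)^2}{q_i}+12\lambda.$$
So $q_{i+1}\le q_i-\gamma^2/10$ whenever $|q_i-2|\ge\gamma$.

A ratio below $2-\gamma$ at an index $i\le m-J$ would therefore lead to a negative ratio, which is impossible. Also, some index $i\le J$ has $q_i\le2+\gamma$. This bound persists, because the map $q\mapsto4(1-1/q)+12\lambda$ is increasing and sends $2+\gamma$ below itself. Hence $|q_i-2|\le\gamma$ for $J\le i\le m-J$.

*The range.* Take $p=J$ and $n=m-J$. Then $S_n\ge S_m/5^J>R$. Comparison with the sequence $(0,\dots,0,z_m)$ gives $\mathcal E_m(z)\le z_m^2/4$. By (9), it follows that $z_J\le\sqrt{2J}\,z_m$. Thus $S_p\le2^{J-m}\sqrt{2J}\,S_m$, which is at most 1 for large $m$. ∎

*Proof of Theorem 12.* Choose $v$ with $\kappa<v<\min\{1,1/c\}$. Choose $\gamma\in(0,1/2]$ so small that
$$(1+\gamma)\kappa<(1-\gamma/2)v\qquad\text{and}\qquad2+\gamma\le f(2-\gamma).$$
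The second condition can be met because $f(2)>2$. Then choose $N$ with
$$(1+\gamma)(\kappa N+A)-(1-\gamma/2)vN\le-1.$$
These parameters, and hence the $\lambda$ of Lemma 14, depend only on $r$ and $c$.

Let $M$ have its atoms in $[1,R]$, and take a mixture of value greater than $1/c$. Prune its members, and define $L$ and $I$ as in Lemma 13. Set
$$g(t)=\frac1\gamma\int_{2+\gamma}^{2+2\gamma}L(ut)\,du-v(2-\gamma)t.$$
This function is continuous, and $|g(t)|\le3t$. Let $\beta=2+2\gamma$. Since $L$ is nondecreasing, $g(t)\le L(\beta t)-v(2-\gamma)t$. Integrating gives
$$\frac{W(t)}{t^2}\le(1+\gamma)\frac{2I(\beta t)}{(\beta t)^2}-(1-\gamma/2)v.$$
So Lemma 13 and the choice of $N$ give (7).

Take the completion times from Lemma 14, and extend them with ratio 2 in both directions. The resulting schedule $Y$ is $r$-robust, because $2+\gamma\le f(2-\gamma)$.

Let $t\in[1,R]$, with $S_i\le t<S_{i+1}$. The bounds on the ratios give $g(S_i)\ge L(S_{i+1})-vS_{i+1}$. By (8), and since $\lambda v\le1/4$,
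$$\ell(Y,t)\ge(\tfrac14-\lambda v)S_{i+1}+\lambda L(S_{i+1})\ge(\tfrac14-\lambda v)t+\lambda L(t).$$
Divide by $t$ and integrate against any $\nu\in M$. We obtain $\operatorname{val}(Y,M)\ge\frac14+\lambda(1/c-v)$, which exceeds $1/4$ by a constant independent of $M$. ∎

## 6 Conclusion

Distributional and multiple advice can be combined efficiently at robustness 4. At every larger fixed robustness, the limit of polynomial-time scheduling is the gap between deterministic schedules and mixtures, unless P = NP.

We have not determined the exact point at which $G_r$ reaches 4. It lies between $\frac{2}{3\ln2}C(r)$ and $C(r)$. We also leave open the value of $\rho_r$. Finally, our hard instances use many experts and an exponentially large range of times, and it would be useful to know how the best guarantee depends on these two parameters.

## Appendix: Omitted proofs

*Proof of Proposition 1.* Outside $[a,b]$, we have $f(q)<q$. If $q_i<a$, the later terms decrease to a limit $q\in[1,a)$. If $q_i>b$, then $f(q_{i-1})>b$, so $q_{i-1}>b$ and $q_{i-1}>q_i$. Going backwards, the terms then increase to a limit $q\in(b,r]$. In both cases (2) gives $q\le f(q)$, a contradiction. ∎

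*Proof of Proposition 2.* Prune $X$, and index it so that $S_0\le1<S_1$. Choose $N=O(\log R)$ with $a^{N-1}\ge2R$, so that $S_N>2R$. Let
$$\gamma=\frac{\eta}{r(2N+1+r)},\qquad\frac1h=\Big\lceil\frac{2r}{\gamma(r-4)}\Big\rceil,\qquad p_i=(1-\gamma)q_i+2\gamma.$$
Let $q_i'$ be the largest power of $1+h$ that is at most $p_i$.

Clearly $q_i'<b$. The identity $r-4=(2-a)(b-2)$ gives $ah<\gamma(2-a)$, so $q_i'\ge p_i/(1+h)>a$. By the concavity of $f$,
$$f(q_i')\ge f(p_i)-rh\ge(1-\gamma)q_{i+1}+\frac{\gamma r}2-\frac{\gamma(r-4)}2=p_{i+1}\ge q_{i+1}'.$$
Thus the new ratios are admissible. They also satisfy $|\ln q_i'-\ln q_i|\le\gamma(r-2)+h\le\gamma r$.

Let $Y$ have these ratios, and let its completion time $S_0'$ be the largest power of $1+h$ that is at most $\exp(-N\gamma r)S_0$. For $0\le j\le N$,
$$\exp(-(2N+1)\gamma r)\le S_j'/S_j\le1.$$
In particular, $S_N'>R$. Since $1-1/q_j\ge1/b$ and $|1/q_j'-1/q_j|\le\gamma r$, the lengths satisfy
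$$x_j'/x_j\ge\exp(-(2N+1)\gamma r)\,(1-b\gamma r)\ge1-\eta.$$
For $t\in[1,R]$, let $i$ and $j$ index the last contracts completed by $X$ and $Y$, respectively. Then $0\le i\le j<N$, so $x_j'\ge(1-\eta)x_j\ge(1-\eta)x_i$. ∎

*Proof of Proposition 8.* For $\beta\in[a,b]$, the schedule with completion times $\beta^{i+\theta}$ is $r$-robust. Its efficiency is $(1-1/\beta)\beta^{-\{\log_\beta t-\theta\}}$. The average over $Q$ equally spaced shifts $\theta$ is at least $\beta^{-1/Q}(1-1/\beta)^2/\ln\beta$, at every $t$. Letting $Q$ grow gives $\operatorname{mix}_r(M)\le C(r)$.

At $\beta=2$, the function $\beta^2\ln\beta/(\beta-1)^2$ equals $4\ln2$, and its logarithmic derivative is $1/(2\ln2)-1<0$. Since $b>2$, we get $C(r)<4\ln2$.

For the second claim, assume $\epsilon<1$, and choose a rational $h>0$ with $\rho=(1+h)(4-\epsilon)<4$. Choose $m\ge1$ with $4(\rho/4)^m<1$. Let $M_0$ consist of the point masses at $1,1+h,(1+h)^2,\dots,R$, where $R>4^{m+1}$.

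Suppose that $c(X,M_0)<4-\epsilon$. After pruning, $t\le\rho\,\ell(X,t)$ holds throughout $[1,R]$. Index $X$ so that $S_0\le1<S_1$. If $i\ge0$ and $S_i<R/4$, then
$$\min\{S_{i+1},R\}\le\rho x_i<4S_i<R,$$
so $S_{i+1}\le\rho x_i$. By induction, this applies for all $0\le i\le m$. For these indices,
$$q_{i+1}\le\rho(1-1/q_i)\le\min\{4,\ \rho q_i/4\}.$$
Therefore $q_{m+1}\le4(\rho/4)^m<1$, a contradiction. ∎
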